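# One Spare Seed: The Number of Features Needed to Represent a Misinformation Prevention Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

*How many features does a linear scoring function need if its maximizer must be a good protector against every attacker?* StratLearner takes its features from random subgraphs, and its guarantee involves a density ratio that is not bounded in terms of the network size. We study the worst case over $n$-node graphs. The features are fixed before the diffusion model is known, the weights are chosen afterwards, and every exact maximizer must save at least $\rho\cdot\mathrm{OPT}-\epsilon n$ nodes.

Fix the budget $k$, a ratio $\rho\in(0,1]$, and a sufficiently small constant $\epsilon>0$. We show that the number of subgraph features needed is $\exp(\Theta(n))$ for every such $\rho$. For unrestricted features there is a sharp threshold at $\rho=1-1/k$. At or below it, $n^{O(\log n)}$ features suffice. Above it, $\exp(n^{1/3+o(1)})$ features are necessary and sufficient. The construction below the threshold spends one seed on choosing among independent pessimistic estimates of the objective, and it extends to all budgets with $\exp(O(\log^4 n))$ features. These results concern representation and do not provide a training algorithm.

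## 1 Introduction

In misinformation prevention (MP), an attacker starts a false cascade from a set $M$ of users. The defender answers with a protector, a set $P$ of at most $k$ users who start a correcting cascade [2]. Tong [1] proposed StratLearner for the case where the graph is known and the diffusion model is not. It samples $K$ weighted subgraphs, turns each into a feature of the pair $(M,P)$, and learns a linear score. The stated aim is that, for each $M$, maximizing the score gives a nearly optimal protector.

**The Number of Features.** Theorem 2 of [1] approximates the objective to root-mean-square error $\epsilon n$ with $O(C^2/\epsilon^2)$ subgraphs. Here $C$ is the largest density ratio between the true distribution of subgraphs and the sampling distribution. Later guarantees for the decisions themselves depend on the same ratio [4, 5]. Since $C$ can be exponential or infinite, one may hope to do better with another sampling distribution or another kind of feature. One may also hope to gain from the fact that a score need only have the right maximizer, and need not approximate the objective.

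**Our Results.** We determine how much these changes can gain. The table gives the number of features needed on a worst-case graph to save $\rho\cdot\mathrm{OPT}-\epsilon n$ nodes against every attacker under every model. The budget $k$, the ratio $\rho$ and a sufficiently small $\epsilon$ are fixed, and the score is maximized exactly.

| Features | $0<\rho\le 1-1/k$ | $1-1/k<\rho\le 1$ |
|---|---|---|
| Subgraph features | $\exp(\Theta(n))$ | $\exp(\Theta(n))$ |
| Arbitrary features | at most $n^{O(\log n)}$ | $\exp(n^{1/3+o(1)})$ |

The first row shows that no sampling distribution gives StratLearner a subexponential worst-case guarantee. Its lower bound needs only constantly many attackers, and it also holds for greedy inference. The second row shows that other features do far better, and that the value of a single seed separates a quasi-polynomial number of features from $\exp(\Omega(n^{1/3}))$. Neither upper bound in that row can be obtained by approximating the objective uniformly, which takes $\exp(\Omega(\sqrt n))$ features (Remark 1).

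## 2 Problem Setting

We recall the diffusion model and then define the quantity to be bounded.

### 2.1 Model

Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,n\}$. In a triggering model [3, 1], every node samples the in-neighbors that can activate it, and every edge samples a positive transmission time. The outcome is a random weighted subgraph $g$. A model is *deterministic* if all edges are always present and their times are constants.

Write $\mathrm{dis}_g(S,v)$ for the distance in $g$ from a set $S$ to a node $v$, with $\mathrm{dis}_g(\emptyset,v)=\infty$. For disjoint $M$ and $P$, the diffusion is described by these distances [1, proof of Theorem 1]:

- $v$ is *infected* if $\mathrm{dis}_g(M,v)<\infty$ and $\mathrm{dis}_g(M,v)\le \mathrm{dis}_g(P,v)$.
- $v$ is *saved* if $\mathrm{dis}_g(P,v)<\mathrm{dis}_g(M,v)<\infty$.

Let $f_g(M,P)$ be the number of saved nodes, and let $f(M,P)=\mathbb E_g f_g(M,P)$. This is the quantity written $f(M,P|\emptyset)$ in [1]. If $I(M,P)$ is the expected fraction of infected nodes, then
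$$f(M,P)=n\big(I(M,\emptyset)-I(M,P)\big).\tag{1}$$

### 2.2 Misinformation Prevention and Feature Maps

A protector $P$ is *feasible* for $M$ if $P\subseteq V\setminus M$ and $|P|\le k$. Let $\mathrm{OPT}_k(M)$ be the maximum of $f(M,P)$ over feasible $P$.

**Property 1.** *The function $f(M,\cdot)$ is monotone and subadditive, and $\mathrm{OPT}_{k-1}(M)\ge(1-1/k)\,\mathrm{OPT}_k(M)$.*

Indeed, a node is saved by $P$ exactly when it is saved by some single member of $P$. Deleting a random member of a $k$-set therefore leaves each saved node saved with probability at least $1-1/k$.

**Definition 1 (Serving a model).** A feature map assigns a vector $\mathbf G(M,P)\in\mathbb R^K$ to each pair $(M,P)$. It *$(\rho,\epsilon)$-serves* a model if there is a $\mathbf w\in\mathbb R^K$ such that, for every $M$, every maximizer $\hat P$ of $\mathbf w^{\mathsf T}\mathbf G(M,P)$ over feasible $P$ satisfies
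$$f(M,\hat P)\ge\rho\cdot\mathrm{OPT}_k(M)-\epsilon n.$$

**Definition 2 (Feature complexity).** $K_{\rm any}(n,k,\rho,\epsilon)$ is the least $K$ such that every $n$-node graph has a $K$-dimensional feature map that $(\rho,\epsilon)$-serves all triggering models on that graph. $K_{\rm sub}$ is defined in the same way for StratLearner's maps $\mathbf G=(f_{g_1},\dots,f_{g_K})$, where the $g_i$ are weighted subgraphs of $G$.

The weights may have any sign and size, and may depend on the true model. Lower bounds on these quantities therefore apply to every training method and every amount of data.

## 3 The Number of Features

Our main result is the following. All proofs are in the Supplementary Material.

**Theorem 1.** *Fix $k\ge1$ and $\rho\in(0,1]$. There is an $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, the following hold as $n\to\infty$.*

1. *$K_{\rm sub}=\exp(\Theta(n))$.*
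2. *If $\rho\le1-1/k$, then $K_{\rm any}\le n^{O(\log n)}$.*
3. *If $\rho>1-1/k$, then $\exp(\Omega(n^{1/3}))\le K_{\rm any}\le\exp(O(n^{1/3}\log^2n))$.*

### 3.1 Subgraph Features

The first lower bound allows any way of sampling the subgraphs that does not depend on the model. Ties in the score may be broken lexicographically by any fixed order of the nodes.

**Theorem 2.** *Fix $k\ge1$ and $\beta\in(0,1)$, and let $T=\lceil k(k+1)^2/\beta\rceil$. There is a $c>0$ such that, for all large $n$, some $n$-node acyclic graph has the following property. For every distribution over collections of at most $2^{cn}$ weighted subgraphs, there are a deterministic model and attackers $M_1,\dots,M_T$ such that:*

1. *$\mathrm{OPT}_k(M_\tau)\ge cn$ for every $\tau$.*
2. *With probability at least $1-2^{-cn}$ over the collection, every real weight vector gives $f(M_\tau,\hat P)\le\beta\cdot\mathrm{OPT}_k(M_\tau)$ for all but at most $\beta T$ values of $\tau$.*

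*This holds both when $\hat P$ is the exact maximizer of the score and when it is the output of the greedy algorithm.*

The attackers differ only at the far end of long corridors, and the essential seed lies at the near end. Each corridor has one route that avoids the attacker. With high probability, no sampled subgraph carries the positive cascade along any long stretch of that route. The seeds chosen at the near end can then vary with the attacker in only $(k+1)^2$ ways.

### 3.2 One Spare Seed

Let $x_u$ and $y_u$ be the indicators of $u\in M$ and $u\in P$, and let $h(P)=\sum_{u\in P}u \bmod n$.

**Definition 3 (Map $\mathbf G_D$).** The features of $\mathbf G_D$ are all products of an indicator $\mathbb 1[h(P)=j]$, $0\le j<n$, with a monomial of degree at most $D$ in $(x,y)$. There are at most $n(2n+1)^D$ of them, and they do not depend on the graph.

**Theorem 3.** *For all $n\ge2$, $1\le k\le n$ and $\epsilon\in(0,1)$, there is a degree*
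$$D=O\big(\epsilon^{-2}(\log n+\epsilon^{-1})\log(2k)\log(2k/\epsilon)\big)$$
*with the following property. For every $n$-node graph and every triggering model, there is a $\mathbf w$ such that, for every $M$, every feasible maximizer $\hat P$ of $\mathbf w^{\mathsf T}\mathbf G_D(M,P)$ satisfies*
$$f(M,\hat P)\ge\mathrm{OPT}_{k-1}(M)-\epsilon n.$$

The idea is to estimate $I(M,P)$ by the worst of $n$ small batches of simulations. This estimate is almost never too optimistic, so a union bound covers all pairs $(M,P)$. Because the batches are small, the estimate is the order of magnitude of a low-degree polynomial.

The estimate is too pessimistic much more often, and the spare seed repairs this. Through $h(P)$, each choice of the last seed selects an independent set of batches. Maximizing the score tries all these choices, and one of them is accurate.

For constant $\epsilon$, Theorem 3 uses $\exp(O(\log^4n))$ features at every budget. When $k\ge1/\epsilon$, Property 1 shows that the lost seed costs at most $\epsilon n$, so $\mathbf G_D$ even $(1,2\epsilon)$-serves every model.

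**Remark 1.** No map of this size approximates $f$ uniformly. Take nodes $z,p,u_1,\dots,u_m$ with $m=\lfloor n/2\rfloor-2$, each with edges to all the remaining $\lceil n/2\rceil$ nodes. For $S\subseteq\{u_1,\dots,u_m\}$, let the edges take time $1$ from $S$, time $2$ from $p$, time $3$ from $z$, and time $4$ otherwise. For $X\subseteq\{u_1,\dots,u_m\}$,
$$f(X\cup\{z\},\{p\})=\lceil n/2\rceil\cdot\mathbb 1[X\cap S=\emptyset].$$
A linear space that approximates every monotone disjunction on $m$ bits pointwise within $1/3$ has dimension $2^{\Omega(\sqrt m)}$ [6]. Approximating every such $f$ within $n/6$ therefore takes $2^{\Omega(\sqrt n)}$ features.

### 3.3 No Spare Seed

When $\rho>1-1/k$, an instance can force all $k$ seeds. The score must then decide between two specific protectors by the sign of one linear function.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds. Fix $k\ge1$ and $\alpha\in(0,1]$, and let $\rho=(k-1+\alpha)/k$ and $\epsilon\le\alpha^2/(50k)$. For all large $n$, put $d=\lfloor cn^{1/3}\rfloor$. There are an $n$-node bipartite graph and a finite distribution over deterministic models such that every feature map with $K\le2^d$ $(\rho,\epsilon)$-serves the sampled model with probability at most $4^{-d}$.*

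By averaging, the same bound holds for randomly drawn feature maps. The exponent $1/3$ is optimal.

**Theorem 5.** *For all $n\ge2$, $k\ge1$ and $\epsilon\in(0,1/2]$,*
$$K_{\rm any}(n,k,1,\epsilon)\le(n+1)^{\,k+O(n^{1/3}\log(n/\epsilon))}.$$

**Remark 2.** The features in Theorems 3 and 5 take values in $\{0,1\}$. After adding their complements, the weights can be made nonnegative, as in StratLearner, without changing any maximizer.

## 4 Further Discussions and Related Work

**Random Features.** The closest works are StratLearner [1], USCO-Solver [4] and Social-Inverse [5], which adapt the analysis of Rahimi and Recht [7]. They give sufficient numbers of features in terms of a density ratio. We know of no earlier lower bound on the number of features needed for good protectors. Our lower bounds use a constant budget against attackers of size $\Theta(n)$. They do not conflict with the experiments in [1], which use random attackers and $k=|M|$.

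**Sign-Rank.** For binary outputs, the exponent $1/3$ is known from DNF formulas. The upper bound is due to Klivans and Servedio [8], whose decomposition we adapt in Theorem 5. The lower bound is due to Razborov and Sherstov [9]. Theorem 4 follows their method, which combines Forster's theorem [10], a pattern matrix and a smooth dual witness. Bun and Thaler [11] developed the method further, and Bouland et al. [12] extended it to gap problems like ours. We include a short proof of the version we need and claim no new sign-rank technique.

Allowing errors on a fraction of the inputs is also known to reduce dimension [13]. Theorem 3 has a different source of savings: it covers every input and relaxes only the output.

**Approximate Counting.** Theorem 3 borrows three ideas. Requiring many small tests to pass, and allowing several attempts, is the pattern behind depth-three circuits for approximate majority [14] and the inclusion $\mathrm{BPP}\subseteq\Sigma_2^p$ [15]. Lemma 1 is a one-sided probabilistic polynomial built from isolation [16, 17]. Geometrically growing weights are a standard way to encode priorities in a linear threshold. The new step is that one seed of the protector can index the attempts. Theorem 4 shows that the resulting ratio $1-1/k$ is the best possible with quasi-polynomially many features.

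**Training and Inference.** The weights in Theorems 3 and 5 are built from the true model, and we do not show that a structural SVM finds them. The scores need not be submodular, so inference may have to enumerate up to $(n+1)^k$ protectors. We have not optimized the constants, and those in Theorem 4 are very large. It remains open whether polynomially many features suffice at $\rho=1-1/k$.

## Broader Impact

This work is theoretical and uses no user data. Its hard networks are artificial. They show that a good average performance ratio in experiments should not be read as a guarantee on other networks or against other attackers.

---

# Supplementary Material

## A Proofs

Notation introduced in a subsection is local to it.

### A.1 Proof of Theorem 1

Apply Theorem 2 to a fixed collection of subgraphs with $\beta=\rho/2$. For every $\mathbf w$, some attacker has a maximizer that falls short of $\rho\cdot\mathrm{OPT}_k$ by at least $\rho cn/2$. Hence $K_{\rm sub}>2^{cn}$ when $\epsilon<\rho c/2$.

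Conversely, there are at most $3^n$ disjoint pairs $(M,P)$. The functions $f_g$ thus span a space of dimension at most $3^n$, and this space contains every $f$. Choosing a basis among the $f_g$ gives $K_{\rm sub}\le3^n$.

Part 2 follows from Theorem 3 and Property 1. Part 3 follows from Theorems 4 and 5. ∎

### A.2 Proof of Theorem 2

**The graph.** Set
$$B=\lceil4k/\beta\rceil,\qquad \ell=\Big\lfloor\frac{n}{2TB^2(k+1)}\Big\rfloor,\qquad L=(k+1)\ell,\qquad s=BL.$$
A *ladder* has two nodes, labelled $0$ and $1$, in each of the layers $1,\dots,L$. It also has one *gate* in layer $L+1$ and $s$ *leaves* in layer $L+2$. It contains all edges from each of its layers to the next.

Layer $0$ consists of *roots* $p_1,\dots,p_T$. Each root owns $B$ ladders and has edges to their nodes in layer $1$. Since $B\ge4$, this uses
$$T\big(1+B(2L+1+s)\big)\le2TB^2L\le n$$
nodes. The remaining nodes are isolated and are placed in layer $L+2$.

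**Models and attackers.** Let $\sigma\in\{0,1\}^L$. In layer $i\le L$ of each ladder, call the node labelled $\sigma_i$ *open* and the other node *closed*. In the model indexed by $\sigma$, edges leaving closed nodes take time $L+3$ and all other edges take time $1$. The attacker $M_\tau$ consists of all closed nodes and the gates of all ladders not owned by $p_\tau$.

The root $p_\tau$ reaches its leaves at time $L+2$ through open nodes. The distance from $M_\tau$ to these leaves is finite and at least $L+3$. Therefore
$$\mathrm{OPT}_k(M_\tau)\ge Bs\ge n/(4T).$$
Any other root saves no gate or leaf, so it saves at most $2BL=2s$ nodes. A node that is not a root saves at most $2L+1+s\le2s$ nodes. By subadditivity,
$$p_\tau\notin P\quad\Longrightarrow\quad f(M_\tau,P)\le2ks\le\beta\cdot\mathrm{OPT}_k(M_\tau).\tag{2}$$

**The subgraphs miss the open route.** Given $g_1,\dots,g_K$, fix one shortest path in each $g_i$ for each ordered pair of nodes at finite distance. Call $\sigma$ *good* if every fixed path that meets at least $\ell$ of the layers $1,\dots,L$ contains a closed node.

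A uniform $\sigma$ fails to be good with probability at most $Kn^22^{-\ell}$. For a small enough $c\le1/(4T)$ and $K\le2^{cn}$, this is at most $2^{-cn}$. By averaging, some $\sigma$ is good with probability at least $1-2^{-cn}$ over the collection. Fix this $\sigma$, a collection for which it is good, and any $\mathbf w$.

Number the nodes in tie-breaking order and put
$$F_\tau(P)=\sum_iw_if_{g_i}(M_\tau,P)+\eta\sum_{u\in P}2^{-u},$$
where $\eta>0$ is so small that the last term only breaks ties.

For $0\le j\le k$, let *band* $j$ consist of the layers $j\ell+1,\dots,(j+1)\ell$. Suppose that a feasible $P$ misses band $j$. Write $P=P^-\cup P^+$, where $P^-$ lies before the band and $P^+$ after it. We claim that
$$F_\tau(P)=F_\tau(P^-)+F_\tau(P^+),\quad\text{and } F_\tau(P^-)\text{ does not depend on }\tau.\tag{3}$$

If $u$ saves $v$ in $g_i$, then the fixed shortest path from $u$ to $v$ contains no node of $M_\tau$, because such a node would be at least as close to $v$ as $u$ is. Since $\sigma$ is good, this path does not cross a whole band. Thus $P^-$ saves only nodes in layers at most $(j+1)\ell$, while $P^+$ saves only nodes in later layers. This proves additivity.

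The attackers differ only in their gates, and gates cannot reach layers at most $L$. So the distance from $M_\tau$ to any node of those layers is independent of $\tau$. This proves the second part of (3).

**Few roots are ever chosen.** The output $\hat P$ for $M_\tau$ has at most $k$ nodes, so it misses some band $j$. We show that $\hat P^-$ is determined by the pair $(j,|\hat P^-|)$. Note that the available nodes before band $j$ are the same for all $\tau$.

- Under exact maximization, (3) shows that $\hat P^-$ is the unique best set of its size before band $j$. Otherwise we could exchange it for a better one.
- The greedy algorithm repeatedly adds the available node that gives the largest score. All its intermediate sets miss band $j$. By (3), whenever it adds a node before the band, that node is the best addition to those already chosen before the band. Hence $\hat P^-$ is an initial segment of the greedy sequence restricted to these layers, and this sequence does not depend on $\tau$.

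There are at most $(k+1)^2$ pairs $(j,|\hat P^-|)$, and every root of $\hat P$ lies in $\hat P^-$. So at most $k(k+1)^2\le\beta T$ roots appear in the $T$ outputs altogether. For every other root $p_\tau$, (2) applies. ∎

### A.3 Proof of Theorem 3

We first replace one simulation by a polynomial.

**Lemma 1.** *For every model and every $\delta\in(0,1/2)$, there is a random polynomial $A(x,y)$ of degree $O(\log(2k)\log(k/\delta))$, with nonnegative integer values on Boolean inputs, such that for every $M$ and every feasible $P$,*
$$I(M,P)\le\Pr[A(M,P)>0]\le I(M,P)+\delta.$$

*Proof.* Draw $g$ from the model and draw a uniform node $v$. Let $U$ be the set of nodes at finite distance to $v$. For $u\in U$, let $C_u$ be the set of nodes strictly closer to $v$ than $u$ is.

For each $j=0,\dots,\lceil\log_2k\rceil$, draw $t=\lceil6\ln(k/\delta)\rceil$ sets, each containing every node independently with probability $2^{-j-1}$. Let $\mathcal R$ be the list of all these sets, and define
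$$A(x,y)=\sum_{u\in U}x_u\prod_{R\in\mathcal R}\Big(1-\sum_{p\in R\cap C_u}y_p\Big)^2.$$
Its degree is at most $1+2|\mathcal R|$.

If $v$ is infected, the node $u\in M$ closest to $v$ has $P\cap C_u=\emptyset$. Its term equals $1$, so $A>0$.

If $v$ is not infected, then $P\cap C_u\neq\emptyset$ for every $u\in M\cap U$. These sets are nested, so at most $k$ of them are distinct. Let $X$ be one of them, and choose $j$ with $a=|X|2^{-j-1}\in(1/4,1/2]$. A set drawn at this rate meets $X$ in exactly one node with probability at least $a(1-a)\ge3/16$. In that event, all terms with $P\cap C_u=X$ vanish. Hence $A>0$ with probability at most $k(13/16)^t\le\delta$. ∎

**The estimates.** Apply Lemma 1 with $\delta=\epsilon/3$, and set
$$m=\Big\lceil\frac9{2\epsilon^2}\Big(\ln n+\frac{\ln8}{\epsilon}\Big)\Big\rceil,\qquad \eta=e^{-2m\epsilon^2/9}\le\frac{8^{-1/\epsilon}}n.$$
Draw independent copies $A_{j,b,i}$ for $0\le j<n$, $b\in[n]$ and $i\in[m]$. Define
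$$\lambda(M,P)=\max_{b\in[n]}\big|\{i\in[m]:A_{h(P),b,i}(M,P)>0\}\big|.$$
By Hoeffding's inequality, each count exceeds its mean by $m\epsilon/3$ with probability at most $\eta$. The same bound holds for falling short of the mean by that amount.

Call $M$ *small* if $n-|M|\ge k+\epsilon n$. For each small $M$, fix an optimal protector $P_M$ for budget $k-1$. By monotonicity we may take $|P_M|=k-1$. We claim that the following hold together with positive probability.

(a) For every $M$ and every feasible $P$, we have $\lambda(M,P)\ge m\,(I(M,P)-\epsilon/3)$.

(b) For every small $M$, some $u\notin M\cup P_M$ has $\lambda(M,P_M\cup\{u\})\le m\,(I(M,P_M)+2\epsilon/3)$.

For a given pair $(M,P)$, (a) fails only if all $n$ independent counts are too low. This has probability at most $\eta^n\le8^{-n}$.

For (b), fix $M$ and $u$. By Lemma 1 and monotonicity, each count has mean at most $m(I(M,P_M)+\epsilon/3)$. So $u$ fails with probability at most $n\eta\le8^{-1/\epsilon}$. There are at least $\epsilon n$ choices of $u$. They give distinct values of $h(P_M\cup\{u\})$, so their failures are independent. All of them fail with probability at most $8^{-n}$.

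The total failure probability is at most $(3^n+2^n)8^{-n}<1$. Fix polynomials satisfying (a) and (b).

**The score.** Let $A_{\max}$ be the largest value these polynomials take on Boolean inputs, and choose $W>n(1+A_{\max})^m$. Define
$$\Pi(M,P)=\sum_{b=1}^n\prod_{i=1}^m\big(1+W A_{h(P),b,i}(M,P)\big),\qquad F(M,P)=W^{m+1}|P|-\Pi(M,P).$$
For each value of $h(P)$, the function $F$ is a polynomial in $(x,y)$ of degree $O(m\log(2k)\log(2k/\epsilon))$. Hence $F=\mathbf w^{\mathsf T}\mathbf G_D$ for some $\mathbf w$, with $D$ as stated.

A factor of $\Pi$ equals $1$ if its polynomial vanishes, and otherwise lies between $W$ and $W(1+A_{\max})$. Therefore
$$W^{\lambda(M,P)}\le\Pi(M,P)<W^{\lambda(M,P)+1}\le W^{m+1}.$$
It follows that a maximizer $\hat P$ of $F(M,\cdot)$ has the largest feasible size, and minimizes $\lambda(M,\cdot)$ among feasible sets of that size.

If $M$ is small, take $u$ from (b). Then
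$$I(M,\hat P)\le\frac{\lambda(M,\hat P)}m+\frac\epsilon3\le\frac{\lambda(M,P_M\cup\{u\})}m+\frac\epsilon3\le I(M,P_M)+\epsilon.$$
If $M$ is not small, fewer than $\epsilon n$ nodes lie outside $M\cup\hat P$. Then $I(M,\hat P)\le|M|/n+\epsilon$, while every protector $P$ has $I(M,P)\ge|M|/n$. In both cases (1) gives the theorem. ∎

### A.4 Proof of Theorem 4

We use two published results.

**Fact 1** (Ehlich–Zeller and Rivlin–Cheney; see [18]). *Let $p$ be a real polynomial with $b_1\le p(i)\le b_2$ for all integers $0\le i\le r$, and with $|p'(x)|\ge a>0$ for some $x\in[0,r]$. Then $\deg p\ge\sqrt{ar/(a+b_2-b_1)}$.*

**Fact 2** (Forster [10]). *Let $(v_y)_{y\in Y}$ be a finite family of at least $K$ vectors in $\mathbb R^K$, any $K$ of which are linearly independent. There is an invertible matrix $Q$ such that the unit vectors $\bar v_y=Qv_y/\|Qv_y\|$ satisfy $\mathbb E_y[\bar v_y\bar v_y^{\mathsf T}]=\mathrm{Id}/K$ for uniform $y$.*

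Let $m=40d$, $r=5d^2$ and $N=mr$. View $z\in\{0,1\}^N$ as $m$ blocks of length $r$, and let $\zeta(z)$ be the number of all-zero blocks. Say that two distributions *match* if every polynomial of degree at most $d$ has the same expectation under both.

**Lemma 2.** *There are matching distributions $\Lambda_0,\Lambda_1$ on $\{0,1\}^N$ such that:*

1. *$\Lambda_0$ is supported on $\{\zeta=0\}$ and gives each point of this set mass at least $4^{-m}2^{-N}$.*
2. *$\Lambda_1$ is supported on $\{\zeta\ge m/4\}$.*

*Proof.* We first treat one block. Let $\Gamma$ be the convex hull of the points $(j,j^2,\dots,j^d)$, $j\in[r]$. Suppose that $\Gamma$ and $\Gamma/3$ are disjoint. A separating functional is a polynomial $p$ of degree at most $d$ with $p(0)=0$ and $p(j)<p(i)/3$ for all $i,j\in[r]$. Taking $i=j$ shows that $p$ is negative on $[r]$. Scale it so that its minimum there is $-1$. Then $-1\le p(j)<-1/3$ on $[r]$, and $|p'|>1/3$ somewhere in $[0,1]$. Fact 1 gives $d\ge\sqrt r/2>d$, a contradiction.

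So there are distributions $\mu',\nu'$ on $[r]$ such that $\mu'$ matches $\frac23\delta_0+\frac13\nu'$, where $\delta_0$ is the point mass at zero. Replace each integer $j$ by a uniform string in $\{0,1\}^r$ of weight $j$. The match persists, because the average of a polynomial over strings of weight $j$ is a polynomial in $j$ of no greater degree.

Let $\upsilon$ be uniform on the nonzero strings, and put $\mu=\frac34\mu'+\frac14\upsilon$ and $\nu=\frac12\nu'+\frac12\upsilon$. Both are supported on nonzero strings. The distribution $\mu$ gives each nonzero string mass at least $2^{-r}/4$, and it matches $\frac12\delta_0+\frac12\nu$. Set $\Lambda_0=\mu^{\otimes m}$.

Next, let $C^\perp\subseteq\mathbb F_2^m$ be a maximal linear code of minimum distance greater than $d$, and let $C$ be its dual. By maximality, the balls of radius $d$ around $C^\perp$ cover $\mathbb F_2^m$. Hence
$$|C|\le\sum_{i\le m/40}\binom mi\le2^{0.17m},$$
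so $C$ has at least $2^{0.83m}$ cosets. At most $2^{0.82m}$ strings have fewer than $m/4$ zeros, so some coset contains none of them. Let $\xi$ be uniform on that coset. Since $C^\perp$ has distance greater than $d$, any $d$ coordinates of $\xi$ are independent fair bits.

To sample $\Lambda_1$, draw $\xi$. Make block $j$ zero if $\xi_j=0$, and otherwise draw it independently from $\nu$. Then $\zeta\ge m/4$ always. A monomial of degree at most $d$ involves at most $d$ blocks. Under $\Lambda_1$ these blocks are independent with law $\frac12\delta_0+\frac12\nu$. The expectation of the monomial therefore factors over the blocks and equals its expectation under $\Lambda_0$. ∎

Let $q=2^{164}$, let $H_q$ be a Hadamard matrix of order $q$, and put
$$H=\begin{pmatrix}H_q&-H_q\\-H_q&H_q\end{pmatrix}.$$
All row and column sums of $H$ vanish, and its spectral norm is $2\sqrt q$. Let $Y=[2q]^N$. For $\sigma,y\in Y$, define $z(\sigma,y)\in\{0,1\}^N$ by $(-1)^{z_i}=H(\sigma_i,y_i)$.

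**Lemma 3.** *Let $d\ge2$, $K\le2^d$ and $X\subseteq Y$. Suppose that vectors $w_\sigma,v_y\in\mathbb R^K$, for $\sigma\in X$ and $y\in Y$, satisfy*
$$\langle w_\sigma,v_y\rangle>0\ \text{ if }\zeta(z(\sigma,y))=0,\qquad\langle w_\sigma,v_y\rangle<0\ \text{ if }\zeta(z(\sigma,y))\ge m/4.$$
*Then $|X|\le4^{-d}|Y|$.*

*Proof.* For fixed $\sigma$ and uniform $y$, the string $z(\sigma,y)$ is uniform. In particular, some $y$ has $\zeta=0$, so $w_\sigma\ne0$.

Perturb the $v_y$ into general position, keeping the strict inequalities, and apply Fact 2. Let $R(\sigma,y)$ be the inner product of $\bar v_y$ with the unit vector in the direction of $Q^{-\mathsf T}w_\sigma$. The matrix $R$ satisfies the same sign conditions and has rank at most $K$. Also $|R|\le1$, and $\mathbb E_yR(\sigma,y)^2=1/K$ for every $\sigma\in X$.

Put $\psi=2^N(\Lambda_0-\Lambda_1)$, and define the $Y\times Y$ matrix $\Psi(\sigma,y)=\psi(z(\sigma,y))$. By Lemma 2, the entrywise product $\Psi R$ is nonnegative on $X\times Y$, and it is at least $4^{-m}R^2$ wherever $\zeta=0$. Since $\Pr_y[\zeta>0]\le m2^{-r}\le2^{-d-1}$, each $\sigma\in X$ satisfies
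$$\mathbb E_y[\Psi(\sigma,y)R(\sigma,y)]\ge4^{-m}\big(1/K-2^{-d-1}\big)\ge2^{-81d-1}.\tag{4}$$

Expand $\psi(z)=\sum_{S\subseteq[N]}\hat\psi(S)(-1)^{\sum_{i\in S}z_i}$. Each coefficient is the difference between the expectations of a character under $\Lambda_0$ and $\Lambda_1$. So $|\hat\psi(S)|\le2$, and $\hat\psi(S)=0$ for $|S|\le d$.

We have $\Psi=\sum_S\hat\psi(S)H^{(S)}$, where $H^{(S)}$ is the tensor product with $H$ in the positions of $S$ and the all-ones matrix elsewhere. The row and column sums of $H$ vanish, so distinct $H^{(S)}$ have orthogonal row spaces and orthogonal column spaces. Moreover $\|H^{(S)}\|=|Y|q^{-|S|/2}$. Thus $\|\Psi\|\le2|Y|q^{-(d+1)/2}$.

The trace norm of $R$ is at most $\sqrt K\|R\|_F=\sqrt{|X||Y|}$. By (4) and the duality of the trace and spectral norms,
$$2^{-81d-1}|X||Y|\le\sum_{\sigma\in X,\,y\in Y}\Psi(\sigma,y)R(\sigma,y)\le2^{1-82(d+1)}|Y|\sqrt{|X||Y|}.$$
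This gives $\sqrt{|X|/|Y|}\le2^{-d}$. ∎

**The graph.** Choose $c$ so that $2qN=400qd^3\le n/4$. Set $s=\lfloor n/(4km)\rfloor$ and $t=\lfloor\alpha ms/8\rfloor$. For large $n$, we have $ms\ge n/(5k)$ and $ks=O(n^{2/3})$, so $1\le ks\le t$.

For each $h\in[k]$, create a group $U_h$ of $t$ targets and groups $T_{h,1},\dots,T_{h,m}$ of $s$ targets each. The table lists the other nodes, their edges, and the transmission times in the model indexed by $\sigma\in Y$.

| Node | Edges to | Time |
|---|---|---|
| $o$ | all targets | $3$ |
| $a_h$, for $h\in[k]$ | $U_h$ | $2$ |
| $b_h$, for $h\in[k]$ | $T_{h,1}\cup\dots\cup T_{h,m}$ | $2$ |
| $u_{i,e}$, for $i\in[N]$ in block $j$ and $e\in[2q]$ | $T_{1,j}\cup\dots\cup T_{k,j}$ | $1$ if $H(\sigma_i,e)=-1$, otherwise $4$ |

This uses at most $1+2k+n/4+n/4+n/32\le n$ nodes, and we pad with isolated nodes. The model is sampled by drawing $\sigma$ uniformly from $Y$.

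For $y\in Y$, let $M_y=\{o\}\cup\{u_{i,y_i}:i\in[N]\}$, and write $\zeta=\zeta(z(\sigma,y))$. Without a protector, the attacker reaches $T_{h,j}$ at time $3$ if block $j$ of $z(\sigma,y)$ is zero, and at time $1$ otherwise. Hence $a_h$ saves $t$ nodes, $b_h$ saves $s\zeta$ nodes, and any other single seed saves at most $ks$ nodes. The protectors $P_0=\{a_1,\dots,a_k\}$ and $P_1=\{b_1,\dots,b_k\}$ save $kt$ and $ks\zeta$ nodes respectively.

**All $k$ seeds are forced.** Suppose that $\zeta=0$. By subadditivity, a feasible $P\ne P_0$ saves at most $(k-1)t+ks$ nodes. Since $\rho k=k-1+\alpha$,
$$\rho\cdot\mathrm{OPT}_k(M_y)-f(M_y,P)\ge\alpha t-ks\ge\frac{\alpha^2n}{40k}-O(n^{2/3})>\epsilon n.$$
Suppose instead that $\zeta\ge m/4$, so that $s\zeta\ge t$. A feasible $P\ne P_1$ saves at most $(k-1)s\zeta+t$ nodes, and
$$\rho\cdot\mathrm{OPT}_k(M_y)-f(M_y,P)\ge\alpha s\zeta-t\ge\frac{\alpha ms}8>\epsilon n.$$

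Let $X$ be the set of $\sigma$ whose model is served by $\mathbf G$, and let $w_\sigma$ be the corresponding weights. For $\sigma\in X$, the unique maximizer must be $P_0$ in the first case and $P_1$ in the second. Lemma 3 therefore applies with $v_y=\mathbf G(M_y,P_0)-\mathbf G(M_y,P_1)$, and gives $|X|\le4^{-d}|Y|$. ∎

### A.5 Proof of Theorem 5

The features are the products of an indicator $\mathbb 1[P=Q]$, $|Q|\le k$, with a monomial of degree at most $D$ in $x$. There are at most $(n+1)^{k+D}$ of them. It suffices to construct a score that, for each $P$, is a polynomial in $x$ of degree $D=O(n^{1/3}\log(n/\epsilon))$.

**Sampling.** By Hoeffding's inequality and a union bound over $3^n$ pairs, there are $s=O(n/\epsilon^2)$ pairs $(g_i,v_i)$ with the following property. For every $M$ and feasible $P$, the fraction of $i$ for which $v_i$ is infected in $g_i$ is within $\epsilon/8$ of $I(M,P)$.

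The node $v_i$ is infected exactly when $M$ meets
$$S_i(P)=\{u:\mathrm{dis}_{g_i}(u,v_i)<\infty,\ \mathrm{dis}_{g_i}(u,v_i)\le\mathrm{dis}_{g_i}(P,v_i)\}.$$
For each $i$ these sets are nested. The family $\mathcal S$ of all of them therefore has size at most $s(n+1)$.

**A decision tree for $M$.** Each tree node holds disjoint sets $A$ and $Z$, recording that $A\subseteq M$ and $Z\cap M=\emptyset$. Both are empty at the root. Call $S\in\mathcal S$ *large* if $S\cap A=\emptyset$ and $|S\setminus Z|>n^{2/3}$.

If no set is large, the tree node is a leaf. Otherwise, by averaging, some $u\notin A\cup Z$ belongs to more than an $n^{-1/3}$ fraction of the large sets. The left child adds $u$ to $A$, and the right child adds $u$ to $Z$. The number of large sets never increases, and each left step multiplies it by at most $1-n^{-1/3}$. So $|A|\le n^{1/3}\ln|\mathcal S|+1$ throughout the tree.

Number the leaves from left to right, and let $\lambda(M)$ be the leaf reached by $M$. This is the first leaf $\lambda$ with $A_\lambda\subseteq M$. Indeed, the path to an earlier leaf turns left at a tree node where $M$ turns right, so its set $A$ contains a node outside $M$.

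**The score.** For attackers that reach a given leaf, each indicator $\mathbb 1[M\cap S\ne\emptyset]$ is a constant or an OR of at most $n^{2/3}$ variables. An OR of $t$ variables can be approximated pointwise within $\delta\le1/3$ by a polynomial of degree $O(\sqrt t\log(1/\delta))$, by [18] and standard error reduction. Take $\delta=\epsilon/8$ and average over $i$. This gives polynomials $p_{\lambda,P}$ of degree $O(n^{1/3}\log(1/\epsilon))$ with
$$|p_{\lambda(M),P}(x)-I(M,P)|\le\epsilon/4$$
for every $M$ and feasible $P$. Define
$$F(M,P)=-\sum_\lambda\eta^\lambda\Big(\prod_{u\in A_\lambda}x_u\Big)p_{\lambda,P}(x).$$
This score has the required degree, and its terms with $\lambda<\lambda(M)$ vanish. There are finitely many pairs $(M,P)$, so for a small enough $\eta>0$, all of them satisfy
$$\big|\eta^{-\lambda(M)}F(M,P)+I(M,P)\big|\le\epsilon/2.$$
Every maximizer of $F(M,\cdot)$ thus minimizes $I(M,\cdot)$ to within $\epsilon$, and (1) completes the proof. ∎
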